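\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Measure-valued P\'olya urn sequences that are exchangeable\\ up to a change of measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

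\begin{document}
\maketitle

\begin{abstract}
We ask when the colors drawn from a measure-valued P\'olya urn have a law that is absolutely continuous with respect to some exchangeable law. The reinforcement may be random, unobserved and unbalanced. Its total mass is assumed to be bounded, with mean bounded away from zero. On any Polish color space, we show that the draws are singular to every exchangeable law unless, relative to some invariant measure, the normalized mean reinforcement is an exchangeable kernel minus a non-negative definite operator $A$, and the covariance of the reinforcement is $A+A^2$. Non-random reinforcement forces $A=0$, but random reinforcement does not. Conversely, when the reinforcement has bounded densities and the initial composition is comparable to the invariant measure, this relation makes the law of the draws equivalent to that of an exchangeable urn. We deduce a complete dichotomy for urns with finitely many colors, all initially present, and for urns on a Polish space that add a fixed number of independently colored balls. For example, a three-color urn with all colors present, which answers each draw by adding a ball of one of the other two colors uniformly at random, produces a sequence whose law is equivalent to that of i.i.d.\ uniform colors.
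\end{abstract}

\section{Introduction}

Consider an urn that contains balls of both of the colors $1$ and $2$. At each step a ball is drawn and returned. If its color is $i$, one new ball is added, which has color $i$ with probability $p_i$ and the opposite color otherwise. For $p_1=p_2=1$ this is P\'olya's urn, and the sequence of draws $X=(X_n)_{n\geq1}$ is exchangeable. In general it is the randomized play-the-winner rule of Wei and Durham \cite{WD}. Suppose that an observer is shown the whole sequence $X$, but not the added balls. Can the observer rule out that $X$ came from an exchangeable source? We will see that, P\'olya's urn aside, this can be done with probability one, except when
\begin{equation}\label{eq:line}
p_1+p_2=\tfrac12 .
\end{equation}
On the line \eqref{eq:line} the draws are not exchangeable, and yet their law has the same null sets as a sequence of independent tosses of one coin.

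We study this question for measure-valued P\'olya urn sequences (MVPS) \cite{BT,Janson,MM}. Here the colors form a Polish space, the content of the urn is a finite measure, and a draw of color $x$ causes a measure $R$, whose law depends on $x$, to be added to the content.

Exact exchangeability is well understood when $R$ is a non-random function $R_x$ of the color. After the work of Blackwell and MacQueen \cite{BM} and Hill, Lane and Sudderth \cite{HLS}, Berti et al.\ \cite{BDLPR} showed that the draws are exchangeable if $R_x$ is a regular conditional distribution of the normalized initial composition. Sariev and Savov \cite{SS} proved the converse: an exchangeable MVPS is either i.i.d., or it always adds the same total mass and its normalized kernel is such a conditional distribution. Null reinforcement and conditional identity in distribution are treated in \cite{CSS}. At the other end lies asymptotic exchangeability, which asks only that $(X_{n+1},X_{n+2},\ldots)$ converge in distribution to an exchangeable sequence. It holds whenever the predictive distributions converge weakly a.s.\ \cite[Lemma 8.2]{Aldous}, and so it is shared by large classes of urns \cite{MV,SFP} and other predictive schemes \cite{BC,BPR,LPR}. Neither notion answers the observer's question. The first can be destroyed by changing the law of one draw, and the second concerns only blocks of fixed length.

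In this work we compare the law of the entire sequence with the class of all exchangeable laws. Throughout, the added mass is bounded and its mean is bounded away from zero. Our first result is that the draws can agree eventually with an exchangeable sequence only if the directing measure of that sequence solves an explicit quadratic equation. We call the solutions \emph{neutral}. Relative to a neutral measure, and after normalization,
\begin{equation}\label{eq:relation}
\text{mean of }R=(\text{a kernel of the form found in \cite{SS}})-A,\qquad
\text{covariance of }R=A+A^2,
\end{equation}
where $A$ is a non-negative definite operator. For non-random reinforcement $A=0$, so the rigidity discovered in \cite{SS} already follows from non-singularity. For random reinforcement there are new solutions, in which negative feedback cancels the correlations created by the hidden noise. Our main theorem shows that, under bounded density assumptions, the cancellation is strong enough to give equivalence with an exchangeable law. This settles the question for $k$-color urns with all colors initially present. We also settle it, on any Polish space and for any initial composition, for urns that add a fixed number of independently colored balls.

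The cancellation has a Gaussian precedent. F\"ollmer, Wu and Yor \cite{FWY}, motivated by insider trading, studied which linear transformations of two independent Brownian motions are again Brownian motions. The scalar form of \eqref{eq:relation} corresponds to the equation $dZ_t=dB_t+t^{-1}(\sigma\tilde B_t-\alpha Z_t)\,dt$ with $\sigma^2=\alpha+\alpha^2$, which is of the kind they consider. A Gaussian scaling limit does not imply absolute continuity, however. For that we need a quantitative bound on the nonlinear filter of the hidden composition, which we obtain by resampling one reinforcement at a time. Absolute continuity of coin tosses with a hidden bias of another kind, driven by a renewal process, is studied in \cite{HK,LPP}.

Section \ref{sec:model} defines the model and the neutral measures. Section \ref{sec:results} contains the results and examples: general reinforcement in Section \ref{sec:general}, reinforcement with bounded densities in Section \ref{sec:ac}, and reinforcement by balls in Section \ref{sec:balls}. The proofs are in Section \ref{sec:proofs}, and Section \ref{sec:discussion} discusses the scope of the results.

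\section{The model}\label{sec:model}

\subsection{Preliminaries}

Let $\X$ be a Polish space with Borel $\sigma$-algebra $\mathcal X$. For a measure $\mu$, a kernel $K$ and a function $g$, we write $\mu(g)=\int g\,d\mu$, $Kg(x)=K_x(g)$ and $\mu K=\int K_x\,\mu(dx)$. If $X^*=(X_n^*)_{n\geq1}$ is exchangeable, then it is i.i.d.\ with law $\tilde P$ given a random probability measure $\tilde P$, its \emph{directing measure} \cite{Aldous}.

We say that an $\X$-valued sequence $X$, with law $\PP_X$, is
\begin{itemize}
\item \emph{disguised} if $\PP_X$ is absolutely continuous with respect to some exchangeable law;
\item \emph{detectable} if, for every $n\geq0$, the law of $(X_{n+1},X_{n+2},\ldots)$ is singular to every exchangeable law.
\end{itemize}
The two properties exclude each other. If $X$ is not detectable, then a maximal coupling provides, on an extension of the probability space, an exchangeable $X^*$ for which
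\begin{equation}\label{eq:F}
F:=\{X_n=X_n^*\text{ for all large }n\}
\end{equation}
has positive probability.

If $X$ is detectable, then one test separates it from all exchangeable laws at once. Indeed, for $\omega\in\X^\infty$ let $\hat\pi_\omega$ be the weak limit of the empirical measures, or a fixed probability measure if there is no limit. Choose $E$ with $\PP_X(E)=1$ and $\int\hat\pi_\omega^\infty(E)\,\PP_X(d\omega)=0$. The set $\{\omega\in E:\hat\pi_\omega^\infty(E)=0\}$ has $\PP_X$-measure one, and it is null for every i.i.d.\ law.

\subsection{MVPS with random reinforcement}

Fix $\theta>0$, a probability measure $\nu$ on $\X$, and a probability kernel $\mathcal R$ from $\X$ to the finite measures on $\X$. We write $R$ for a random measure with law $\mathcal R_x$, and $\E_x$, $\Cov_x$ for the corresponding mean and covariance. Put
\[
\mu_n=\theta\nu+\sum_{i=1}^nR_i,\qquad T_n=\mu_n(\X),\qquad \mu_n'=\mu_n/T_n,\qquad \F_n=\sigma(X_i,R_i:i\leq n).
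\]
Given $\F_{n-1}$, the color $X_n$ has law $\mu'_{n-1}$. Given $\F_{n-1}$ and $X_n$, the measure $R_n$ has law $\mathcal R_{X_n}$. We call $X$ an MVPS$(\theta,\nu,\mathcal R)$. The model of \cite{SS} is the case where each $\mathcal R_x$ is a point mass.

Let $\bar R_x(\cdot)=\E_xR(\cdot)$ be the mean kernel, and let $f(x)=\bar R_x(\X)$. We assume throughout that, for some $b<\infty$ and all $x\in\X$,
\begin{equation}\label{eq:bounded}
R(\X)\leq b\quad\mathcal R_x\text{-a.s.},\qquad f(x)\geq 1/b .
\end{equation}
The urn is \emph{balanced} if $R(\X)$ is a constant.

Given a probability measure $\pi$ on $\X$, let $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ denote the inner product and norm of $L^2(\pi)$. For bounded measurable $g,h$, define
\begin{equation}\label{eq:LSigma}
m=\pi(f),\quad g^\circ=g-\pi(g),\quad Lg=\frac{\bar Rg^\circ}{m},\quad
\Sigma(g,h)=\frac1{m^2}\int\Cov_x\bigl(R(g^\circ),R(h^\circ)\bigr)\,\pi(dx).
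\end{equation}
The operator $L$ describes the feedback of a draw on the composition, and $\Sigma$ describes the noise that the observer does not see. We call $\pi$ \emph{neutral} if $\pi\bar R=m\pi$ and
\begin{equation}\label{eq:neutral}
\ip{Lg}{h}=\ip{g}{Lh}=\ip{Lg}{Lh}-\Sigma(g,h)\qquad\text{for all bounded measurable }g,h.
\end{equation}
Identifying bilinear forms with operators, \eqref{eq:neutral} reads $L=L^*$ and $\Sigma=L^2-L$. Neutrality does not involve $\theta$ or $\nu$.

\begin{example}[$k$-color urn]
Let $\X$ be finite and $R(\X)=1$, so that $\bar R$ is a stochastic matrix. Then $\pi$ is neutral if and only if, for all colors $y,z$,
\[
\pi_y\bar R_{yz}=\pi_z\bar R_{zy}\qquad\text{and}\qquad
\sum_x\pi_x\Cov_x\bigl(R(\{y\}),R(\{z\})\bigr)=\pi_y(\bar R^2-\bar R)_{yz}.
\]
\end{example}

\section{Main results}\label{sec:results}

In this section $X$ is an MVPS$(\theta,\nu,\mathcal R)$ that satisfies \eqref{eq:bounded}.

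\subsection{General case}\label{sec:general}

The necessary condition requires no irreducibility, and it does not assume that the composition converges.

\begin{theorem}\label{thm:necessary}
Let $X^*$ be any exchangeable sequence on the same probability space as $X$, with directing measure $\tilde P$. Then $\tilde P$ is neutral a.s.\ on the event \eqref{eq:F}. In particular, $X$ is detectable if there is no neutral measure.
\end{theorem}

The next theorem describes the neutral measures and makes \eqref{eq:relation} precise.

\begin{theorem}\label{thm:structure}
A probability measure $\pi$ is neutral if and only if there is a self-adjoint operator $A$ on $L^2(\pi)$ with $0\leq A\leq I$, $A1=0$ and
\[
\Sigma=A+A^2,
\]
such that one of the following holds, the identities being $\pi$-a.e.\ for each bounded measurable $g$.
\begin{itemize}
\item[\textup{(I)}] $\bar Rg=\pi(g)f-mAg$.
\item[\textup{(II)}] $R(\X)=m$ holds $\mathcal R_x$-a.s.\ for $\pi$-a.e.\ $x$, and $\bar Rg=m\,\pi(g\mid\G)-mAg$, where $\G\subseteq\mathcal X$ is a $\sigma$-algebra that is not $\pi$-trivial and $A$ vanishes on $\G$-measurable functions.
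\end{itemize}
\end{theorem}

Accordingly, we speak of neutral measures of type (I) and type (II). If the reinforcement is non-random, then $\Sigma=0$ and hence $A=0$. This gives the following statement.

\begin{corollary}\label{cor:nonrandom}
Suppose that the reinforcement is a non-random kernel $R_x$. Then $\pi$ is neutral if and only if either $R_x=f(x)\pi$ for $\pi$-a.e.\ $x$, or $R_x=m\,\pi(\cdot\mid\G)(x)$ for $\pi$-a.e.\ $x$ and some $\sigma$-algebra $\G\subseteq\mathcal X$. If no $\pi$ has either property, then $X$ is detectable.
\end{corollary}

By \cite{BDLPR,SS}, these $\pi$ are exactly the base measures from which the kernel $R$ generates an exchangeable sequence.

\begin{example}[Randomly reinforced P\'olya sequence]\label{ex:rrps}
Let $R=W\delta_x$, where $W\geq0$ is bounded and non-degenerate, with a law that does not depend on $x$. This is a standard example of a conditionally identically distributed, and hence asymptotically exchangeable, sequence \cite{BPR,SFP}. For any $\pi$ we have $Lg=g^\circ$ and $\Sigma(g,g)=m^{-2}\operatorname{Var}(W)\|g^\circ\|^2$, so only point masses are neutral. If $\nu$ is not a point mass, then $X$ is a.s.\ not eventually constant, by \eqref{eq:BC} below. Theorem \ref{thm:necessary} shows that $X$ is detectable. Thus every shift of $X$ is at total variation distance one from every exchangeable law.
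\end{example}

\subsection{Absolutely continuous case}\label{sec:ac}

We now assume that, for some $c<\infty$,
\begin{equation}\label{eq:dominated}
R\leq c\nu\qquad\mathcal R_x\text{-a.s., for }\nu\text{-a.e. }x.
\end{equation}
Our main result is a converse to Theorem \ref{thm:necessary}. We write $\KL$ for relative entropy.

\begin{theorem}\label{thm:sufficient}
Assume \eqref{eq:dominated}, and let $\pi$ be a neutral measure with $\nu\leq c\pi$.
\begin{itemize}
\item[\textup{(i)}] If $\pi$ is of type \textup{(I)}, then $\PP_X$ is equivalent to $\pi^\infty$. Moreover, $\KL(\PP_X\,\|\,\pi^\infty)<\infty$, and there is $C<\infty$ such that
\begin{equation}\label{eq:rate}
\KL\bigl(\PP_{(X_{n+1},X_{n+2},\ldots)}\,\big\|\,\pi^\infty\bigr)\leq C\,\frac{(\log n)^2}{n},\qquad n\geq2.
\end{equation}
\item[\textup{(ii)}] If $\pi$ is of type \textup{(II)}, then $\G$ is generated, up to null sets, by a finite partition into sets $D_1,\ldots,D_l$ of positive measure. In this case $\PP_X$ is equivalent to the law of the exchangeable MVPS with initial composition $\theta\sum_k\nu(D_k)\pi(\cdot\mid D_k)$ and non-random reinforcement $m\,\pi(\cdot\mid\G)$.
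\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:dichotomy}
\leavevmode
\begin{itemize}
\item[\textup{(i)}] Let $\X$ be finite and let $\nu$ charge every color. If some neutral measure charges every color, then $\PP_X$ is equivalent to the law of an exchangeable MVPS. Otherwise $X$ is detectable.
\item[\textup{(ii)}] Assume \eqref{eq:dominated}, and suppose that $(\bar R^k)_x\geq\varepsilon\nu$ for some $k\geq1$, some $\varepsilon>0$ and all $x$. If there is a neutral measure $\pi$, then $\PP_X$ is equivalent to $\pi^\infty$. Otherwise $X$ is detectable.
\end{itemize}
\end{corollary}

\begin{remark}\label{rem:notexch}
A balanced urn as in Theorem \ref{thm:sufficient}(i) with $A\neq0$ is never exchangeable. An exchangeable law equivalent to $\pi^\infty$ must equal $\pi^\infty$. The first two draws would then give $\nu=\pi$ and $(\theta\pi+\bar R_x)/(\theta+m)=\pi$ a.e., that is, $A=0$.
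\end{remark}

\begin{example}[An unbalanced urn on the circle]
Let $\X$ be the unit circle in $\mathbb R^2$, and let $\nu=\pi$ be uniform. After a draw of $x$, add
\[
R(dy)=\bigl(W+\tfrac67\,\epsilon\;x\cdot y\bigr)\,\pi(dy),
\]
where $\epsilon=1$ with probability $1/3$ and $\epsilon=-1$ otherwise. The mass $W\geq6/7$ is any uniformly bounded variable, possibly depending on $x$ and $\epsilon$, with $\int\E_xW\,\pi(dx)=1$. If $\Pi$ is the orthogonal projection onto the linear functions, then $R(g^\circ)=\frac37\epsilon\,\Pi g(x)$. Hence $L=-\frac17\Pi$ and $\Sigma=\frac8{49}\Pi=L^2-L$. The law of the draws is therefore equivalent to $\pi^\infty$.
\end{example}

\subsection{Discrete case}\label{sec:balls}

Let $K$ be a probability kernel on $\X$, and let $s\geq1$ be an integer. Suppose that a draw of $x$ adds $s$ balls,
\begin{equation}\label{eq:balls}
R=\delta_{\xi_1}+\cdots+\delta_{\xi_s},\qquad \xi_1,\ldots,\xi_s\text{ i.i.d.\ with law }K_x.
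\end{equation}
This reinforcement is singular to $\nu$ whenever $\nu$ is diffuse. Call a finite set $D\subseteq\X$ a \emph{cell} if there is a probability measure $\pi_D$ on $D$ such that
\begin{equation}\label{eq:cell}
K_x=\frac{(s+2)\pi_D-\delta_x}{s+1}\qquad\text{for all }x\in D.
\end{equation}
Since $K_x\geq0$, every point of $D$ has $\pi_D$-mass at least $1/(s+2)$. Thus a cell has at most $s+2$ points, and distinct cells are disjoint. The singleton $\{x\}$ is a cell exactly when $K_x=\delta_x$.

\begin{theorem}\label{thm:balls}
Let the reinforcement be given by \eqref{eq:balls}, with $\X$, $\theta$, $\nu$ and $K$ arbitrary. If there is a finite, possibly empty, family of cells such that $K_x=\delta_x$ for $\nu$-a.e.\ $x$ outside their union, then $X$ is disguised. Otherwise $X$ is detectable.
\end{theorem}

\begin{example}[One added ball]
For $s=1$, the restriction of $K$ to a cell is one of the matrices
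\[
\begin{bmatrix}1\end{bmatrix},\qquad
\begin{bmatrix}p&1-p\\ \frac12+p&\frac12-p\end{bmatrix}\quad(0\leq p\leq\tfrac12),\qquad
\begin{bmatrix}0&\frac12&\frac12\\ \frac12&0&\frac12\\ \frac12&\frac12&0\end{bmatrix}.
\]
So the disguised one-ball urns are exactly the Blackwell--MacQueen urns modified, in these two ways, on finitely many pairs and triples of colors.

The second matrix is the line \eqref{eq:line}. By Theorem \ref{thm:sufficient}(i), the play-the-winner allocations on this line have a law equivalent to that of i.i.d.\ allocations which choose color $1$ with probability $(1+2p_1)/3$. By Remark \ref{rem:notexch} they are not exchangeable. The third matrix is the example in the abstract. In contrast, the urn with $p_1=p_2=\frac12$ is detectable, although its reinforcement ignores the draws altogether.
\end{example}

\section{Proofs}\label{sec:proofs}

We use the signed measures
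\[
\beta_j=\delta_{X_j}-\mu'_{j-1},\qquad\gamma_j=R_j-\bar R_{X_j}.
\]
Applied to bounded functions, they give bounded $(\F_j)$-martingale differences, and $\E[\beta_j(g)\gamma_j(h)\mid\F_{j-1}]=0$. By Burkholder's inequality we mean the bound $\|\sum_jd_j\|_{L^q}\leq C_q(\sum_j\|d_j\|_{L^q}^2)^{1/2}$, $2\leq q<\infty$, for martingale differences with values in a Hilbert space. Since $\mu_n'\geq\mu_l/(\theta+bn)$ for $n\geq l$, the conditional Borel--Cantelli lemma gives
\begin{equation}\label{eq:BC}
X_n\in B\text{ infinitely often, a.s.\ on }\{\mu_l(B)>0\},
\end{equation}
where the set $B$ may depend measurably on $\F_l$.

\begin{lemma}\label{lem:weak}
Let $(\mathcal H_j)_{j\geq0}$ be a filtration. For each $n$, let $(d_{nj})_{j\leq n}$ and $(d'_{nj})_{j\leq n}$ be real $(\mathcal H_j)$-martingale differences, bounded uniformly in $n$ and $j$. Then
\[
Z_n=\frac1n\Bigl(\sum_{j\leq n}d_{nj}\Bigr)\Bigl(\sum_{j\leq n}d'_{nj}\Bigr)-\frac1n\sum_{j\leq n}\E[d_{nj}d'_{nj}\mid\mathcal H_{j-1}]
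\]
satisfies $\E[\zeta Z_n]\to0$ for every $\zeta\in L^2(\PP)$.
\end{lemma}

\begin{proof}
The $Z_n$ are $\mathcal H_\infty$-measurable, and bounded in $L^2$ by Burkholder's inequality. By projection and density, we may therefore take $\zeta$ to be $\mathcal H_l$-measurable for some $l$. The martingale property gives $|\E[Z_n\mid\mathcal H_l]|\leq Cl^2/n$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:necessary}]
We use the notation \eqref{eq:LSigma} with the random measure $\pi=\tilde P$. The idea is to write the same statistic as a martingale for $X^*$ and as a martingale for the urn, and to compare covariances.

Let $g$ be bounded and measurable. The strong laws for $X^*$ and for $\gamma_j(g)$ give $\mu_n(g)/n\to\tilde P(\bar Rg)$ a.s.\ on $F$. Hence $T_n/n\to m$ and $\mu_n'(g)\to\tilde P(\bar Rg)/m$ there. The strong law for $\beta_j(g)$ identifies the last limit with $\tilde P(g)$. As $\mathcal X$ is countably generated, we have a.s.\ on $F$
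\begin{equation}\label{eq:firstorder}
\tilde P\bar R=m\tilde P,\qquad T_n/n\to m,\qquad\mu_n'(g)\to\tilde P(g).
\end{equation}
On the event $\{\tilde P\bar R\neq m\tilde P\}$, redefine $L$ to be $0$. Then $\tilde P(Lg)=0$ everywhere.

Put $S_j=\sum_{i\leq j}\bigl(Lg(X_i^*)+\gamma_i(g^\circ)/m\bigr)$. Since $\gamma_i(g^\circ)=\gamma_i(g)-\tilde P(g)\gamma_i(1)$ and $m\geq1/b$, this is a combination, with bounded random coefficients, of three martingales with bounded increments. Thus $\E|S_j|\leq C\sqrt j$. On $F$ we have $\mu_j(g^\circ)/m=S_j+O(1)$, with a random constant, and therefore
\begin{equation}\label{eq:basic}
j\bigl(g^\circ(X_j)-\beta_j(g)\bigr)=j\,\mu'_{j-1}(g^\circ)=\frac{mj}{T_{j-1}}\bigl(S_{j-1}+O(1)\bigr).
\end{equation}
For $k\in\{0,1\}$, let $\phi_k(t)=t^{k+1}$ and $\psi_k(t)=\int_t^1u^k\,du$, and define
\begin{align*}
U_n^k(g)&=n^{-1/2}\sum_{j\leq n}\Bigl(\phi_k(j/n)\,g^\circ(X_j^*)-\psi_k(j/n)\,Lg(X_j^*)\Bigr),\\
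V_n^k(g)&=n^{-1/2}\sum_{j\leq n}\Bigl(\phi_k(j/n)\,\beta_j(g)+\psi_k(j/n)\,\gamma_j(g^\circ)/m\Bigr).
\end{align*}
Multiply \eqref{eq:basic} by $n^{-3/2}(j/n)^k$ and sum over $j\leq n$. The factor $mj/T_{j-1}$ can be dropped, because it tends to one a.s.\ on $F$ and $n^{-3/2}\sum_{j\leq n}|S_j|$ is bounded in $L^1$. Also, $n^{-1}\sum_{j=i+1}^n(j/n)^k=\psi_k(i/n)+O(1/n)$. It follows that $\one_F(U_n^k(g)-V_n^k(g))\to0$ in probability. Both sequences are bounded in $L^4$. Hence, for bounded measurable $g,h$ and every event $F'\subseteq F$,
\begin{equation}\label{eq:compare}
\E\bigl[\one_{F'}U_n^k(g)U_n^0(h)\bigr]-\E\bigl[\one_{F'}V_n^k(g)V_n^0(h)\bigr]\to0 .
\end{equation}

Apply Lemma \ref{lem:weak} to the first term, with $\mathcal H_j=\sigma(\tilde P,X_1^*,\ldots,X_j^*)$. For the second term, expand $\gamma_j(g^\circ)$ and $\gamma_j(h^\circ)$, absorb the coefficients that depend on $\tilde P$ into $\zeta$, and apply the lemma with $\mathcal H_j=\F_j$. The conditional covariances that occur are
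\[
\mu'_{j-1}(gh)-\mu'_{j-1}(g)\mu'_{j-1}(h)\qquad\text{and}\qquad\int\Cov_x\bigl(R(u),R(v)\bigr)\,\mu'_{j-1}(dx),\quad u,v\in\{g,h,1\}.
\]
By \eqref{eq:firstorder} they converge a.s.\ on $F$ to the same expressions with $\tilde P$ in place of $\mu'_{j-1}$. The contributions $\ip{g^\circ}{h^\circ}\int_0^1\phi_k\phi_0$ to the two limits cancel. Since $F'$ is arbitrary, \eqref{eq:compare} gives, a.s.\ on $F$,
\[
\ip{g}{Lh}\int_0^1\phi_k\psi_0+\ip{Lg}{h}\int_0^1\psi_k\phi_0=\bigl(\ip{Lg}{Lh}-\Sigma(g,h)\bigr)\int_0^1\psi_k\psi_0 .
\]
The three integrals are $(\frac16,\frac16,\frac13)$ for $k=0$ and $(\frac1{12},\frac18,\frac5{24})$ for $k=1$. These two linear equations force \eqref{eq:neutral} for the pair $g,h$. Finally, let $g,h$ range over the indicators of a countable algebra generating $\mathcal X$. Every term in \eqref{eq:neutral} is bilinear and continuous under bounded pointwise convergence, so a monotone class argument completes the proof.
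\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
Rescale $R$ so that $m=1$. Either (I) or (II) implies $\pi\bar R=\pi$ and $L=\Pi-A$, where $\Pi$ is an orthogonal projection with $A\Pi=0$. Then $L^2-L=A+A^2$, which proves sufficiency.

Let $\pi$ be neutral. The operator $\bar R$ is a contraction on $L^1(\pi)$ and is bounded on $L^\infty(\pi)$. Hence $L$ is bounded and self-adjoint on $L^2(\pi)$. For bounded $g$ and $k\geq1$ we have $L^kg=\bar R^kg^\circ$, so $\ip{L^{2k}g}{g}\leq2\|g\|_\infty^2$. The spectral measure of $g$ is therefore carried by $[-1,1]$, and $\|L\|\leq1$. Since $L^2-L=\Sigma\geq0$, the spectrum lies in $[-1,0]\cup\{1\}$. Thus
\[
L=\Pi-A,\qquad0\leq A\leq I,\qquad A\Pi=0,\qquad\Sigma=A+A^2,
\]
where $\Pi$ projects onto $H_1=\ker(I-L)$. From $L1=0$ we get $A1=0$ and $H_1\perp1$. If $H_1=\{0\}$, this is (I).

Suppose that $H_1\neq\{0\}$. Every $g\in H_1$ satisfies $\bar Rg=g$. If $\bar Ru\geq u$ for an integrable $u$, then equality holds, because both sides have the same integral. In particular, $\bar Rg=g$ implies $\bar Rg^\pm=g^\pm$. Let $(g_k)$ be dense in the unit sphere of $H_1$, and put $v=\sum_k2^{-k}|g_k|$ and $Z=\{v=0\}$. Then $\bar Rv=v$, so $\bar R_x(Z^c)=0$ for a.e.\ $x\in Z$. Since $\one_Z\perp H_1$,
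\[
0\geq-\ip{\one_Z}{A\one_Z}=\ip{\one_Z}{L\one_Z}=(1-\pi(Z))\,\pi(f\one_Z).
\]
As $\pi(Z)<1$ and $f>0$, we conclude that $v>0$ a.e.

Take a non-zero $g\in H_1$ and let $D=\{g\leq0\}$, so that $0<\pi(D)<1$. From $\bar Rg^+=g^+$ we get $\bar R_x(D^c)=0$ for a.e.\ $x\in D$. Hence $\bar R(v\one_D)\geq v\one_D$, and equality must hold. Because $v>0$, this gives $\bar R_x(D)=0$ for a.e.\ $x\notin D$. So $R$ is a.s.\ concentrated on whichever of $D$ and $D^c$ contains $x$. For bounded $h$ it follows that
\[
\ip{L\one_D}{h}=\ip{\one_D}{\bar Rh^\circ}=\pi\bigl(\bar R(\one_Dh^\circ)\bigr)=\pi(\one_Dh^\circ)=\ip{\one_D^\circ}{h}.
\]
Thus $L\one_D=\one_D^\circ$, and \eqref{eq:neutral} gives $\Sigma(\one_D,\one_D)=0$. In other words, $R(\one_D^\circ)=\one_D^\circ(x)$ holds $\mathcal R_x$-a.s.\ for a.e.\ $x$. But $R(\one_D^\circ)=R(\X)\one_D^\circ(x)$ and $\one_D^\circ$ never vanishes, so $R(\X)=1$.

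Now $\bar Rg=\pi(g)+\Pi g-Ag$. The fixed space of $\bar R$ is $\mathbb R\oplus H_1$. It is closed, contains the constants and is stable under $g\mapsto g^+$, so it equals $L^2(\X,\G,\pi)$ for a non-trivial $\sigma$-algebra $\G$. This is (II).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sufficient}(i)]
Divide $\theta$ and $R$ by $m$, so that $m=1$. From $\pi=\pi\bar R$, \eqref{eq:dominated} and $\nu\leq c\pi$, we first check that $\pi$ and $\nu$ are comparable. Let $D=\{d\nu/d\pi>0\}$. By \eqref{eq:dominated}, $\bar R_x(D^c)=0$ for $\pi$-a.e.\ $x\in D$. Since $L=-A$, we get $0\geq\ip{\one_D}{L\one_D}=(1-\pi(D))\pi(f\one_D)$, so $\pi(D)=1$. Thus $\pi\ll\nu$, and then $\pi=\pi\bar R\leq C\nu$.

Changing $\mathcal R_x$ on a $\nu$-null set does not affect $\PP_X$, so we may assume \eqref{eq:dominated} for all $x$. The density $\rho_0=d\mu_0/d\pi$ has a version with values in $[1/C,C]$, and $r=dR/d\pi$ has a jointly measurable version with values in $[0,C]$. Write $r_n$ for the density of $R_n$, and put
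\[
\rho_n=\rho_0+\sum_{i\leq n}r_i,\qquad Y_n=\rho_n^\circ=\rho_n-T_n,\qquad p_n=\frac{\rho_n}{T_n}=1+\frac{Y_n}{T_n},\qquad\Obs_n=\sigma(X_1,\ldots,X_n).
\]
Define the uniformly bounded functions $a_x(y)=-\E_x[r^\circ(y)]$. Then $Ag(x)=\ip{a_x}{g}$. By self-adjointness, $\int a_xu(x)\,\pi(dx)=Au$ for $u\in L^2(\pi)$. We regard $a$ as an $L^2(\pi)$-valued function of $x$. With $\eta_j=r_j^\circ+a_{X_j}$, we obtain
\begin{equation}\label{eq:dynamics}
Y_j-Y_{j-1}=r_j^\circ=\eta_j-\beta_j(a)-\frac{AY_{j-1}}{T_{j-1}},
\end{equation}
where $\eta_j$ and $\beta_j(a)$ are bounded martingale differences in $L^2(\pi)$.

For a real or $L^2(\pi)$-valued variable $Z$, we write $Z=O_*(\varepsilon)$ if its $L^q(\PP)$-norm is at most $C_q\varepsilon$ for every $q<\infty$. The constants may not depend on time indices, or on a color $y$ outside a fixed $\pi$-null set. Such bounds can be multiplied, and they pass to conditional expectations. We will show that $Y_n=O_*(\sqrt n)$, whereas
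\begin{equation}\label{eq:filter}
\E[Y_n\mid\Obs_n]=O_*(\log n),\qquad n\geq2.
\end{equation}

\smallskip\noindent\emph{Step 1: moment bounds.}
We have $T_n\geq\theta$, and the increments of $T_n$ are bounded, with conditional means bounded away from zero. Azuma's inequality gives $1/T_n=O_*(1/n)$.

Let $Z_n=\|Y_n\|^2$. Then $|Z_n-Z_{n-1}|\leq C(1+Z_{n-1}^{1/2})$. By \eqref{eq:dynamics} and $A\geq0$, also $\E[Z_n-Z_{n-1}\mid\F_{n-1}]\leq C$. The binomial formula yields
\[
\E Z_n^q\leq\E Z_{n-1}^q+C_q\bigl(1+\E Z_{n-1}^{q-1}\bigr),\qquad q=1,2,\ldots
\]
By induction on $q$, we get $Y_n=O_*(\sqrt n)$, and so $\|p_n-1\|=O_*(n^{-1/2})$.

Next, $\pi(f)=1$, and $\int a_x(y)\,\pi(dx)=0$ for a.e.\ $y$. The processes $T_n-n$ and $Y_n(y)$ therefore have bounded increments, whose conditional means are at most $C\|p_{n-1}-1\|$ in absolute value. By Burkholder's inequality, both are $O_*(\sqrt n)$. Consequently,
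\begin{equation}\label{eq:apriori}
\frac1{T_n}=\frac1n+O_*(n^{-3/2}),\qquad p_n(y)=1+O_*(n^{-1/2}),\qquad\frac1{p_n(y)}=1+O_*(n^{-1/2}).
\end{equation}
For the last bound, note that $p_n(y)\geq1/(Cn)$ always, while $\PP(p_n(y)<1/2)$ decays faster than any power of $n$.

If $\Phi$ is an $\F_n$-measurable random function, then $\E|\Phi(X_{n+1})|^q=\int\E[|\Phi(y)|^qp_n(y)]\,\pi(dy)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:evaluate}
\Phi(y)=O_*(\varepsilon)\quad\text{implies}\quad\Phi(X_{n+1})=O_*(\varepsilon).
\end{equation}

\smallskip\noindent\emph{Step 2: resampling one reinforcement.}
We use Stein's device of antisymmetric functions \cite{Stein}, with Barker's weight \cite{Barker}. At each step $j$, generate a second, conditionally independent measure $\tilde R_j$ with law $\mathcal R_{X_j}$, and include it in $\F_j$. It is never put in the urn. Let $\tilde r_j$ be its density, and let $g_j=\tilde r_j-r_j$.

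Fix $n\geq2$. Let $\mathbb Q$ be the law under which the triples $(X_j,R_j,\tilde R_j)_{j\leq n}$ are i.i.d., with $X_j\sim\pi$ and with the same conditional law of $(R_j,\tilde R_j)$ given $X_j$ as before. The true law of the triples has density $\Lambda=\prod_{j\leq n}p_{j-1}(X_j)>0$ with respect to $\mathbb Q$. Let $\Lambda_i$ be obtained from $\Lambda$ by interchanging $R_i$ and $\tilde R_i$, and put $\Delta_i=\log(\Lambda_i/\Lambda)$. The interchange preserves $\mathbb Q$, fixes the colors, and changes the sign of $g_i^\circ\Lambda\Lambda_i/(\Lambda+\Lambda_i)$. Since $2\Lambda_i/(\Lambda+\Lambda_i)=1+\tanh(\Delta_i/2)$, we obtain under $\PP$ the exact identity
\begin{equation}\label{eq:stein}
\E\bigl[g_i^\circ\bigl(1+\tanh(\Delta_i/2)\bigr)\bigm|\Obs_n\bigr]=0,\qquad1\leq i\leq n.
\end{equation}

For $j>i$, the interchange replaces $\rho_{j-1}$ by $\rho_{j-1}+g_i$. Hence
\begin{equation}\label{eq:u}
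\Delta_i=\sum_{j=i+1}^n\log(1+u_{ij}),\qquad u_{ij}=\frac{g_i(X_j)/p_{j-1}(X_j)-\pi(g_i)}{T_{j-1}+\pi(g_i)}.
\end{equation}
The functions $\rho_{j-1}$ and $\rho_{j-1}+g_i$ are both at least $\rho_0$, and their difference is bounded. So their ratio, and hence $1+u_{ij}$, stays between two positive constants. In particular, $|\log(1+u_{ij})-u_{ij}|\leq Cu_{ij}^2$. By \eqref{eq:apriori} and \eqref{eq:evaluate},
\[
u_{ij}=\frac{\beta_j(g_i)}j+O_*(j^{-3/2}).
\]
Both $u_{ij}$ and $\beta_j(g_i)$ are martingale differences in $j>i$. By Burkholder's inequality the errors sum to $O_*(1/i)$. Also $\sum_{j>i}u_{ij}^2=O_*(1/i)$. Therefore
\[
\Delta_i=M_i+O_*(1/i),\qquad\text{where}\quad M_i=\sum_{j=i+1}^n\frac{\beta_j(g_i)}j=O_*(i^{-1/2}).
\]
Since $\E[\tilde r_i^\circ\mid\Obs_n]=-a_{X_i}$, we have $\E[g_i^\circ\mid\Obs_n]=-\E[\eta_i\mid\Obs_n]$. Using $|\tanh t-t|\leq t^2$ in \eqref{eq:stein}, we arrive at
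\begin{equation}\label{eq:linear}
\E[\eta_i\mid\Obs_n]=\E\bigl[\tfrac12g_i^\circ M_i\bigm|\Obs_n\bigr]+O_*(1/i).
\end{equation}

\smallskip\noindent\emph{Step 3: summing the identities.}
Define the contractions $B_i=\prod_{k=i+1}^n(I+A/k)^{-1}$ for $0\leq i\leq n$. They satisfy $B_n=I$ and $B_j-B_{j-1}=B_{j-1}A/j$. Thus $jB_j-(j-1)B_{j-1}=B_{j-1}(I+A)$, which telescopes to
\begin{equation}\label{eq:telescope}
\sum_{i=1}^{j-1}B_i(I+A)=jB_j-B_1 .
\end{equation}
For $y\in\X$, let $\Gamma_i(y)=\frac12g_i^\circ(y)\,g_i^\circ\in L^2(\pi)$, and let $\sigma_y$ be its mean under $\mathbb Q$. For bounded $u,v$,
\[
\int\ip{\sigma_y}{u}\,v(y)\,\pi(dy)=\Sigma(u,v)=\ip{A(I+A)u}{v}=\int\ip{(I+A)a_y}{u}\,v(y)\,\pi(dy).
\]
Hence $\sigma_y=(I+A)a_y$ for a.e.\ $y$. This is the only place where the relation $\Sigma=A+A^2$ is used.

Put $N_j(y)=\sum_{i=1}^{j-1}B_i(\Gamma_i(y)-\sigma_y)$. The $i$-th summand is bounded, and its conditional mean given $\F_{i-1}$ has norm at most $C\|p_{i-1}-1\|$. So $N_j(y)=O_*(\sqrt j)$. The function $N_j$ is $\F_{j-1}$-measurable, and by \eqref{eq:evaluate} the martingale differences $\beta_j(N_j)$ are $O_*(\sqrt j)$. Burkholder's inequality gives $\sum_{j\leq n}\beta_j(N_j)/j=O_*(\sqrt{\log n})$ and $\sum_{j\leq n}\beta_j(a)/j=O_*(1)$. Since $\frac12g_i^\circ\beta_j(g_i)=\beta_j(\Gamma_i)$, it follows from \eqref{eq:telescope} that
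\begin{align*}
\sum_{i=1}^n\tfrac12B_ig_i^\circ M_i
&=\sum_{j=1}^n\frac1j\sum_{i=1}^{j-1}B_i(I+A)\beta_j(a)+\sum_{j=1}^n\frac{\beta_j(N_j)}j\\
&=\sum_{j=1}^nB_j\beta_j(a)+O_*\bigl(\sqrt{\log n}\bigr).
\end{align*}
Applying $B_i$ to \eqref{eq:linear} and summing over $i$, we get
\begin{equation}\label{eq:cancel}
\E\Bigl[\sum_{j=1}^nB_j\bigl(\eta_j-\beta_j(a)\bigr)\Bigm|\Obs_n\Bigr]=O_*(\log n).
\end{equation}
On the other hand, \eqref{eq:dynamics} gives
\[
B_jY_j-B_{j-1}Y_{j-1}=B_j\bigl(\eta_j-\beta_j(a)\bigr)+\Bigl(\frac{B_{j-1}}j-\frac{B_j}{T_{j-1}}\Bigr)AY_{j-1}.
\]
The last term is $O_*(1/j)$, by Step 1 and $\|B_j-B_{j-1}\|\leq1/j$. So the sum in \eqref{eq:cancel} equals $Y_n+O_*(\log n)$, which proves \eqref{eq:filter}.

\smallskip\noindent\emph{Step 4: entropy.}
The conditional density of $X_{n+1}$ given $\Obs_n$ is $\hat p_n=\E[p_n\mid\Obs_n]$. By Step 1, $p_n-1=Y_n/n+O_*(1/n)$. Hence \eqref{eq:filter} yields
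\[
\E\,\pi(\hat p_n\log\hat p_n)\leq\E\|\hat p_n-1\|^2\leq C\,\frac{(\log n)^2}{n^2},\qquad n\geq2.
\]
The densities $\hat p_0$ and $\hat p_1$ are bounded. By the chain rule and convexity of relative entropy, the left side of \eqref{eq:rate} is at most $\sum_{j\geq n}\E\,\pi(\hat p_j\log\hat p_j)$, for every $n\geq0$. This proves \eqref{eq:rate} and $\KL(\PP_X\,\|\,\pi^\infty)<\infty$. In particular, $\PP_X\ll\pi^\infty$.

\smallskip\noindent\emph{Step 5: equivalence.}
Consider another initial density $\rho_0+g_0$, also bounded above and away from zero. On $\F_n$, the likelihood ratio of the new urn to the old one is $\prod_{j\leq n}(1+u_{0j})$, with $u_{0j}$ as in \eqref{eq:u}. As in Step 2, the $u_{0j}$ are martingale differences of size $O_*(1/j)$, and $1+u_{0j}$ is bounded away from zero. The product therefore has a strictly positive limit $\PP$-a.s. This limit is the density of the absolutely continuous part of the new law, so the old law is absolutely continuous with respect to the new one. By symmetry the two laws are equivalent.

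This applies to the initial density $\rho_1$. Given $\F_1$, the law of $(X_2,X_3,\ldots)$ is thus equivalent to $\PP_X$, and so $\PP_X$ is equivalent to $\pi\otimes\PP_X$. Consequently, the set $\{d\PP_X/d\pi^\infty>0\}$ is shift-invariant up to a $\pi^\infty$-null set. It has positive measure, and by ergodicity it has measure one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sufficient}(ii)]
For $D\in\G$ we have $\bar R\one_D=m\one_D$ a.e. We only need the colors that the urn can produce, namely $D_0=\{d\nu/d\pi>0\}$. By \eqref{eq:dominated}, $\bar R\one_{D_0}\geq m\one_{D_0}$, so equality holds and $D_0\in\G$ up to a null set. If $D\subseteq D_0$ belongs to $\G$ and $\pi(D)>0$, then $m\leq c\nu(D)$. Hence, up to $\nu$-null sets, $\G$ is generated by finitely many atoms $D_1,\ldots,D_l\subseteq D_0$ of positive $\nu$-measure. This is the partition in the statement.

For a.e.\ $x\in D_k$, the measure $R$ has mass $m$ and is concentrated on $D_k$. The sequence $X$ can therefore be built as follows. Run a classical P\'olya urn on the labels $1,\ldots,l$, with initial weights $\theta\nu(D_k)$ and increment $m$. Independently, run $l$ independent urns with rule $\mathcal R$ and initial compositions $\theta\nu(\cdot\cap D_k)$. Whenever label $k$ appears, report the next draw of the $k$-th urn.

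The operator $A=\pi(\cdot\mid\G)-\bar R/m$ commutes with multiplication by $\one_{D_k}$. Since $R(\X)$ is constant, the centering in $\Sigma$ is immaterial. Restricting (II) and $\Sigma=A+A^2$ to functions supported on $D_k$ shows that $\pi(\cdot\mid D_k)$ is neutral of type (I). By part (i), the draws of the $k$-th urn have a law equivalent to $\pi(\cdot\mid D_k)^\infty$. Replacing each of the $l$ urns by such an i.i.d.\ sequence produces the exchangeable MVPS in the statement. Equivalence is preserved by finite products and by measurable maps, so the result follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dichotomy}]
(i) Condition \eqref{eq:dominated} is automatic, so Theorem \ref{thm:sufficient} applies to any neutral measure that charges every color. Conversely, suppose that $X$ is not detectable, and choose $X^*$ with $\PP(F)>0$. By \eqref{eq:BC}, every color is drawn infinitely often. So $\tilde P$ charges every color a.s.\ on $F$, and it is neutral there by Theorem \ref{thm:necessary}.

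(ii) A neutral $\pi$ satisfies $\pi=m^{-k}\pi\bar R^k\geq\varepsilon b^{-k}\nu$. If it were of type (II), then a non-trivial $D\in\G$ and its complement would both be $\nu$-null, because $\bar R^k\one_D=m^k\one_D$ a.e. So Theorem \ref{thm:sufficient}(i) applies. If there is no neutral measure, use Theorem \ref{thm:necessary}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:balls}]
Define the probability kernel $J_x=(\delta_x+(s+1)K_x)/(s+2)$ and the measurable set
\[
\X_0=\{x:J_y=J_x\text{ for }J_x\text{-a.e. }y\}.
\]
Condition \eqref{eq:cell} says that $J_x=\pi_D$ on $D$, so every cell lies in $\X_0$. Conversely, let $x\in\X_0$ and $D=\{y:J_y=J_x\}$. Then $J_x(D)=1$, and each $y\in D$ has $J_x(\{y\})\geq1/(s+2)$. So $D$ is a cell containing $x$. Thus $\X_0$ is the union of all cells.

If $\pi K=\pi$, then $Lg=Kg-\pi(g)$ and $s\,\Sigma(g,h)=\ip gh-\ip{Kg}{Kh}$. Hence $\pi$ is neutral if and only if $K$ is reversible with respect to $\pi$ and $I-K^2=s(K^2-K)$ on $L^2(\pi)$. The last equation is equivalent to $J^2=J$. In particular, $\pi_D$ is neutral for each cell $D$. It is of type (I), since $Lg=-g^\circ/(s+1)$. Moreover, any neutral $\pi$ satisfies, for bounded $g$,
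\[
\iint\bigl(Jg(y)-Jg(x)\bigr)^2J_x(dy)\,\pi(dx)=2\|Jg\|^2-2\ip{Jg}{J^2g}=0 .
\]
Letting $g$ run over a countable determining class, and using $\pi J=\pi$, we obtain
\begin{equation}\label{eq:neutralcells}
\pi(\X_0)=1,\qquad\pi(\cdot\mid D)=\pi_D\quad\text{for every cell $D$ with }\pi(D)>0.
\end{equation}

When $\nu(\X_0)=1$, all $s$ added balls belong to the cell of the drawn color. The sequence of cells, which we encode by $(J_{X_n})_{n\geq1}$, is then a P\'olya sequence, and so it is exchangeable \cite{BM}. Given this sequence, the colors in different cells are independent. The first color in a cell $D$ comes from the disintegration of $\nu$ over the cells. Later ones are drawn from $\theta\nu(\cdot\cap D)$ plus the balls already added to $D$.

\smallskip\noindent\emph{Sufficiency.}
Under the stated condition $\nu(\X_0)=1$, and the only non-singleton cells that are visited belong to a fixed finite family of cells of positive $\nu$-measure. Consider the urn inside one of them, say $D$. By \eqref{eq:cell}, $K_x(\{y\})>0$ for distinct $x,y\in D$. By \eqref{eq:BC}, all colors of $D$ are therefore present after an a.s.\ finite number of draws. Conditioning on that number and on the history up to it, and applying Theorem \ref{thm:sufficient}(i), we see that the law of the draws in $D$ is absolutely continuous with respect to $\pi_D^\infty$. Replace the draws in each of these finitely many cells by i.i.d.\ draws from $\pi_D$. The resulting sequence is exchangeable, and its law dominates $\PP_X$.

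\smallskip\noindent\emph{Necessity.}
Suppose that $X$ is not detectable, and choose $X^*$ with $\PP(F)>0$. By Theorem \ref{thm:necessary} and \eqref{eq:neutralcells}, $X_n\in\X_0$ for all large $n$, a.s.\ on $F$. Then \eqref{eq:BC} forces $\nu(\X_0)=1$.

Assume that the condition of the theorem fails. At any time, the non-singleton cells not yet visited then have a union of positive $\nu$-measure. By \eqref{eq:BC}, $X$ visits infinitely many non-singleton cells, each of them infinitely often. List them as $D_1,D_2,\ldots$ in order of appearance. Let $x_k$ and $y_k$ be the first and second colors drawn in $D_k$, and put
\[
\zeta_k=\one\{y_k=x_k\}-\pi_{D_k}(\{x_k\}).
\]
Given the sequence of cells and all the $x_k$, the $\zeta_k$ are independent, and $y_k=x_k$ has probability
\[
\frac{\theta\nu(\{x_k\})+sK_{x_k}(\{x_k\})}{\theta\nu(D_k)+s}=K_{x_k}(\{x_k\})+o(1).
\]
Here we used that $\nu(D_k)\to0$, the cells being disjoint. For $x$ in a non-singleton cell $D$, \eqref{eq:cell} gives
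\[
K_x(\{x\})-\pi_D(\{x\})=-\frac{1-\pi_D(\{x\})}{s+1}\leq-\frac1{(s+1)(s+2)}.
\]
By the strong law, $\limsup_k k^{-1}\sum_{i\leq k}\zeta_i<0$ a.s.

Define $\zeta_k^*$ in the same way from the non-singleton cells that $X^*$ visits infinitely often. These are a.s.\ the ones with positive $\tilde P$-mass. Condition on a neutral value of $\tilde P$ and on the sequence of cells of $X^*$. By \eqref{eq:neutralcells}, the $\zeta_k^*$ are then independent and centered, so their averages tend to zero if there are infinitely many of them. On $F$, only finitely many cells are affected by the disagreements between $X$ and $X^*$. The lists $(\zeta_k)$ and $(\zeta_k^*)$ therefore coincide after finitely many terms are deleted from each. This contradicts $\PP(F)>0$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Under \eqref{eq:bounded}, the alternative of \cite{SS} between i.i.d.\ sequences and balanced conditional distributions is already visible at the level of null sets. It reappears as the two types of neutral measures. Hidden randomness enlarges the class in just one way, through the operator $A$ in \eqref{eq:relation}. For Bayesian modeling this has two consequences. Asymptotic exchangeability, and even conditional identity in distribution, may leave an urn singular to every exchangeable model, as in Example \ref{ex:rrps}. On the other hand, the urns of Theorem \ref{thm:sufficient}(i) inherit every almost sure property of i.i.d.\ sampling.

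The dichotomy between disguised and detectable urns is proved for the classes in Corollary \ref{cor:dichotomy} and Theorem \ref{thm:balls}, and we do not claim it beyond them. Neutrality alone is not sufficient in general. Take $s=1$, partition $\mathbb N$ into three-point cells, and let $\nu$ be positive and constant on each cell. Then $\nu$ is neutral, but $X$ is detectable by Theorem \ref{thm:balls}, because the first two draws in each new cell give it away. A general criterion would have to account for such early discrepancies as well. We have not treated unbounded added mass, and we do not know whether the logarithmic factor in \eqref{eq:rate} is needed.

\end{document}
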